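# Learning from *Imperfect* Human Feedback: a Short Proof of the Tight Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Cheng, Yao, Liu and Xu (2024) on continuous dueling bandits with strongly concave utility, where the user's error in round $t$ is at most $C_\kappa t^{\rho-1}$. That theorem gives the optimal regret as $\tilde\Theta(d\max\{\sqrt T,T^\rho\})$. We give a short, self-contained proof of a sharper result. For the upper bound, we put the barrier into the objective as well as the mirror map. One inequality then controls both noise and corruption, and a single telescoping sum gives regret $O(d\sqrt{T\log T}+\sqrt d\,C_\kappa T^{\max\{\rho,1/2\}})$. A direct argument gives the lower bound $\Omega(d\sqrt T+\max\{1,\sqrt{d/\log T}\}\,C_\kappa T^\rho)$.

These bounds recover the original theorem with one necessary qualification. The lower bound $\Omega(dT^\rho)$ holds if $C_\kappa$ may grow with $d$. It is false if $C_\kappa$ and the other constants are held fixed, and the correct factor is then $\sqrt d$, up to logarithms.

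## 1. Introduction

People who compare recommendations often misjudge their own preferences at first and improve with experience. Cheng et al. (2024) call the resulting task Learning from Imperfect Human Feedback (LIHF). They model it as a dueling bandit (Yue and Joachims, 2009) whose utility differences are corrupted by $O(t^{\rho-1})$ in round $t$. Their Theorem 1 states matching regret bounds of order $d\max\{\sqrt T,T^\rho\}$ when $\rho$ is known. Its two halves became the two main theorems of their revised paper, and it is our subject here. We do not treat their separate results on unknown corruption.

Their upper bound is the difficult half. It uses ten lemmas, five of them quoted from Kumagai (2017) and Hazan and Levy (2014). It bounds the accumulated gradient bias in terms of the regret itself, then improves the exponent of $T$ through an infinite induction that uses Abel summation at each step. Their lower bound passes through reward feedback and quotes Shamir (2013).

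**Our Contributions.** We show that the bias can be paid for in the round where it occurs. We run mirror descent on the loss *plus a barrier*. This objective is strongly convex relative to the mirror map, so each round supplies a spare Bregman divergence. Half of it absorbs the bias and the other half makes the sum telescope. The proof needs no induction on the exponent, no local convexity analysis of the link function, and no quoted regret bound. It also avoids the supremum of the barrier's Hessian, which appears in Lemma C.10 of Cheng et al. and is infinite because the barrier diverges at the boundary.

We prove the lower bound directly for duels, on one family of quadratic utilities. The two bounds together determine the dependence on $d$ and correct the original statement on that point (Section 5).

## 2. Related Work

**Continuous Dueling Bandits:** Our gradient estimator is that of Kumagai (2017). It descends from Flaxman et al. (2005), Abernethy et al. (2008) and Hazan and Levy (2014). Lu et al. (2026) obtain $\tilde O(\sqrt T)$ regret without corruption by treating the nonlinearity of the link as a gradient bias, and the first half of our Lemma 2 uses the same device. For imperfect users in this setting, we know of no proof other than that of Cheng et al.

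**Mirror Descent with Biased Gradients:** The telescoping argument under relative strong convexity is standard; see Lu (2019). Cancelling a bias against a negative regret term is also an established idea, implemented with increasing learning rates by Lee et al. (2020) and with exploration bonuses by Liu et al. (2024). Our observation is that, in LIHF, a fixed barrier penalty supplies this term.

**Hardness of Learning under Corruption:** Our $d\sqrt T$ bound is Assouad's hypercube argument, used for quadratic bandits by Shamir (2013). Hiding a random direction beneath a small error is familiar from approximately convex optimization (Singer and Vondrák, 2015) and misspecified linear bandits (Lattimore et al., 2020). For linear bandits, Liu et al. (2024) show that corruption costs a factor $d$ when its size is chosen after the action, but only $\sqrt d$ when its size is bounded beforehand. An imperfect user is of the second kind, which agrees with our correction.

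## 3. The Problem of Learning from an Imperfect User

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\mathbb B$ and $\mathbb S$ for the unit ball and unit sphere of $\mathbb R^d$.

**Dueling Bandits and Assumptions.** The following conditions are implied by those of Cheng et al. (2024, Section 3 and Appendix C.3).

1. The action set $\mathcal A\subset\mathbb R^d$ is convex and compact, has nonempty interior, and lies in a ball of radius $R$. The learner has a $\nu$-self-concordant barrier $\mathcal R$ for it, with $\nu\ge1$ (Appendix A recalls the definition). For the ball $r\mathbb B$ one may take $\mathcal R(a)=-\log(r^2-\|a\|^2)$ and $\nu=1$.
2. The utility $\mu$ is $L$-Lipschitz and $\alpha$-strongly concave, with $\beta$-Lipschitz gradient. Its maximizer $a^*$ may lie on the boundary. Put $B=\max\mu-\min\mu$.
3. The link $\sigma:\mathbb R\to[0,1]$ is $L_\sigma$-Lipschitz and satisfies $\sigma(-z)=1-\sigma(z)$. Its derivative is $L_2$-Lipschitz on $[-B,B]$, and $s:=\sigma'(0)>0$.

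In round $t$ the learner presents $a_t,a_t'\in\mathcal A$. It observes a bit $Y_t$, which equals $1$ with probability $\sigma(\mu(a_t)-\mu(a_t')+c_t)$. The corruption $c_t$ may depend on $\mu$, on the past, and on both current actions.

**Definition 1** ($\rho$-Imperfect User; Cheng et al., 2024). *For $\rho\in[0,1]$, a user is $\rho$-imperfect with constant $C_\kappa$ if $|c_t|\le C_\kappa t^{\rho-1}$ for all $t\le T$.*

**Learning goal.** The learner minimizes
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\sigma\big(\mu(a^*)-\mu(a_t)\big)+\sigma\big(\mu(a^*)-\mu(a_t')\big)-1\Big],$$
which is always at most $T$.

## 4. The Intrinsic Limit of LIHF

**Theorem 1** (Tight Regret Bounds). *Let $d,T\ge1$, $\rho\in[0,1]$ and $C_\kappa>0$.*

*(a) Put $m=\max\{1,\sqrt{d/\log(16T)}\}$. There is $r\in(0,1]$ such that, on $\mathcal A=r\mathbb B$ with the logistic link, every learner suffers*
$$\mathrm{Reg}_T\ge\tfrac1{240}\min\Big\{T,\ \max\{d\sqrt T,\ mC_\kappa T^\rho\}\Big\}$$
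*for some utility $\mu_\theta(a)=\theta^\top a-\frac12\|a\|^2$ with $\theta\in\mathcal A$ and some $\rho$-imperfect user with constant $C_\kappa$. This holds even if the learner knows $\rho$ and $C_\kappa$.*

*(b) Under Assumptions 1–3, there is a learner that, against every $\rho$-imperfect user with constant $C_\kappa$, achieves*
$$\mathrm{Reg}_T=O\Big(d\sqrt{\nu T\log(3T)}+\nu\sqrt d\,C_\kappa T^{\max\{\rho,1/2\}}\Big).$$
*The implied constant depends only on $R,L,\alpha,\beta,s,L_\sigma,L_2$.*

Cheng et al. absorb $\nu$ and $C_\kappa$ into their constant, which is linear in $\nu$. Part (b) therefore implies their upper bound $\tilde O(d\max\{\sqrt T,T^\rho\})$ in full. Section 5 compares part (a) with their lower bound. As in their construction, the radius of the hard instance depends on $T$.

### 4.1 Proof for the Regret Lower Bound

Set
$$\varepsilon=C_\kappa T^{\rho-1},\qquad r^2=\min\Big\{1,\ \tfrac13\max\{d/\sqrt T,\ m\varepsilon\}\Big\},\qquad \Delta=r/\sqrt d .$$
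Any user with $|c_t|\le\varepsilon$ satisfies Definition 1. Draw $\theta$ uniformly from $\{\pm\Delta\}^d$. Since we bound the regret averaged over $\theta$, we may condition on the learner's random seed and treat the learner as deterministic.

The utility gap of an action $a$ is $\frac12\|a-\theta\|^2\le2$, and $\sigma'\ge\frac1{10}$ on $[0,2]$. Hence the average regret is at least $\frac1{20}\mathbb ES$, where $S=\sum_t\|a_t-\theta\|^2$. It suffices to show $\mathbb ES\ge Tr^2/4$. At least one of the following cases applies.

**Case 1: $r^2\le d/(3\sqrt T)$, and noise hides $\theta$.** Take $c_t=0$. Let $P_\theta$ be the law of the feedback, and let $\theta^i$ be $\theta$ with coordinate $i$ negated. This negation changes the argument of $\sigma$ by $2\Delta|a_{t,i}-a'_{t,i}|$. For the logistic link,
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(z))\,\|\,\mathrm{Ber}(\sigma(z'))\big)\le(z-z')^2/8,$$
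because $\log(1+e^z)$ has second derivative at most $1/4$. The chain rule gives
$$\sum_{i=1}^d\mathrm{KL}(P_\theta\|P_{\theta^i})\le\frac{\Delta^2}2\,\mathbb E_\theta\sum_t\|a_t-a_t'\|^2\le\frac{2Tr^4}{d}\le\frac{2d}9 .$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\theta,P_{\theta^i})$ over $i$ is at most $1/3$. Pairing $\theta$ with $\theta^i$ shows that
$$\mathbb P(\theta_ia_{t,i}\le0)\ge\tfrac12\big(1-\mathbb E\,\mathrm{TV}(P_\theta,P_{\theta^i})\big).$$
So in each round, the expected number of coordinates with $\theta_ia_{t,i}\le0$ is at least $d/3$. Each contributes at least $\Delta^2$ to $S$, and $\mathbb ES\ge Tr^2/3$.

**Case 2: $r^2\le m\varepsilon/3$, and the user hides $\theta$.** Take $c_t=-\theta^\top(a_t-a_t')$ when this has absolute value at most $\varepsilon$, and $c_t=0$ otherwise. In the first event the user answers exactly as an uncorrupted user with utility $\mu_0$ would.

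Consider a reference run against that uncorrupted user. It is independent of $\theta$. Let $S^0$ be the value of $S$ on this run, and let $\mathcal E$ be the event that all its rounds satisfy $|\theta^\top(a_t-a_t')|\le\varepsilon$. If both runs use the same random numbers, they coincide on $\mathcal E$.

If $m=1$, then $\mathcal E$ is certain because $2r^2\le\varepsilon$. Otherwise, Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le2T\exp\big(-d\varepsilon^2/(8r^4)\big)\le1/8 .$$
Independence and $\mathbb E\theta=0$ give $\mathbb ES^0\ge Tr^2$, while $S^0\le4Tr^2$ always. Therefore $\mathbb ES\ge\mathbb E[S^0\mathbf 1_{\mathcal E}]\ge Tr^2/2$. ∎

### 4.2 Proof for the Regret Upper Bound

We first treat a block of $n$ rounds in which $|c_t|\le\varepsilon$. Put $\lambda=s\alpha$, $K=s\beta+L_2L^2$ and $\delta=\lambda/(8K)\le1/8$, and define
$$\tau=d\sqrt{\frac{\log(3n)}{\nu n}}+\frac{8L_\sigma\sqrt d\,\varepsilon}{\delta},\qquad G=\frac d{\delta\tau}+\sqrt\nu,\qquad \Psi(a)=\mathcal R(a)+\frac\lambda{2\tau}\|a\|^2 .$$
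Let $D(y,a)=\Psi(y)-\Psi(a)-\nabla\Psi(a)^\top(y-a)$ be the Bregman divergence of $\Psi$.

> **Algorithm 1: Barrier-Penalized Mirror Descent (one block)**
>
> Start at $a_1=\arg\min\mathcal R$. For $t=1,\dots,n$:
>
> 1. Put $H_t=\nabla^2\Psi(a_t)$ and draw $u_t$ uniformly from $\mathbb S$.
> 2. Present $a_t$ and $a_t'=a_t+\delta H_t^{-1/2}u_t$, and observe $Y_t$.
> 3. Put $g_t=\dfrac d{\delta\tau}Y_tH_t^{1/2}u_t+\nabla\mathcal R(a_t)$ and $\eta_t=\dfrac2{t+4G}$.
> 4. Move to $a_{t+1}=\arg\min_a\{\eta_tg_t^\top a+D(a,a_t)\}$.

The minimizers exist and are interior because $\mathcal R$ diverges at the boundary. We use three textbook facts, whose short proofs are in Appendix A. For $a\in\operatorname{int}\mathcal A$ and $H=\nabla^2\Psi(a)$:

- **(F1)** If $\|H^{1/2}h\|<1$, then $a+h\in\operatorname{int}\mathcal A$. In particular, $a_t'$ is feasible.
- **(F2)** For $y\in\operatorname{int}\mathcal A$, we have $D(y,a)\ge q-\log(1+q)$, where $q=\|H^{1/2}(y-a)\|$.
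- **(F3)** For $y\in\mathcal A$, we have $\nabla\mathcal R(a)^\top(y-a)\le\nu$.

Write $\|w\|_{a,*}=\|H^{-1/2}w\|$. The next inequality will handle both the noise and the bias.

**Lemma 1** (Absorption). *If $a,y\in\operatorname{int}\mathcal A$ and $\|w\|_{a,*}\le\frac12$, then $w^\top(y-a)\le D(y,a)+\|w\|_{a,*}^2$.*

**Proof.** Put $p=\|w\|_{a,*}$. By Cauchy–Schwarz and (F2),
$$w^\top(y-a)-D(y,a)\le\sup_{q\ge0}\{pq-q+\log(1+q)\}=-p-\log(1-p)\le p^2.\qquad∎$$

Define the loss and the penalized objective by
$$f=s\,(\mu(a^*)-\mu)\ge0,\qquad F=f/\tau+\mathcal R .$$

**Lemma 2** (Gradient Estimate). *Let $\mathbb E_t$ condition on the rounds before $t$, and put $b_t=\mathbb E_tg_t-\nabla F(a_t)$. Then $\|g_t\|_{a_t,*}\le G$ and $\|b_t\|_{a_t,*}\le\frac14$.*

**Proof.** The definition of a barrier and $H_t\succeq\nabla^2\mathcal R(a_t)$ give $\|\nabla\mathcal R(a_t)\|_{a_t,*}\le\sqrt\nu$. This proves the first claim.

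Let $P(a)=\sigma(\mu(a_t)-\mu(a))$, so that $\nabla P(a)=-\sigma'(\mu(a_t)-\mu(a))\nabla\mu(a)$. Since $\nabla f(a_t)=-\sigma'(0)\nabla\mu(a_t)$,
$$\|\nabla P(a)-\nabla f(a_t)\|\le K\|a-a_t\|.\tag{1}$$
The bit $Y_t$ has conditional mean $P(a_t')+e_t$, where $|e_t|\le L_\sigma\varepsilon$. The divergence theorem gives $d\,\mathbb E[\phi(u)u]=\mathbb E\nabla\phi(v)$ for $u$ uniform on $\mathbb S$ and $v$ uniform on $\mathbb B$. Applying it to $\phi(v)=P(a_t+\delta H_t^{-1/2}v)$ yields
$$b_t=\frac1\tau\,\mathbb E_v\Big[\nabla P(a_t+\delta H_t^{-1/2}v)-\nabla f(a_t)\Big]+\frac d{\delta\tau}H_t^{1/2}\,\mathbb E_t[e_tu_t].$$

By (1) and $\|H_t^{-1/2}\|\le\sqrt{\tau/\lambda}$, the first term has dual norm at most $\frac1\tau\cdot K\delta\cdot\frac\tau\lambda=\frac18$.

For each unit vector $z$, we have $|\mathbb E_t[e_tu_t^\top z]|\le L_\sigma\varepsilon\sqrt{\mathbb E(u_t^\top z)^2}=L_\sigma\varepsilon/\sqrt d$. So the second term has dual norm at most $L_\sigma\sqrt d\,\varepsilon/(\delta\tau)\le\frac18$. ∎

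**Lemma 3** (One Block). *Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^n\big[f(a_t)+f(a_t')\big]=O\big(d\sqrt{\nu n\log(3n)}+\nu\sqrt d\,\varepsilon n\big).$$

**Proof.** Let $y$ minimize $F$, and put $D_t=D(y,a_t)$ and $\Gamma_t=F(a_t)-F(y)\ge0$. Since $f$ is $\lambda$-strongly convex, $F-\Psi$ is convex. Hence
$$\Gamma_t+D_t\le\nabla F(a_t)^\top(a_t-y).\tag{2}$$

*Bias.* Lemma 1 with $w=2b_t$ gives
$$b_t^\top(y-a_t)\le\tfrac12D_t+\tfrac18.\tag{3}$$

*Noise.* The update satisfies $\nabla\Psi(a_{t+1})=\nabla\Psi(a_t)-\eta_tg_t$. Expanding the divergences therefore gives
$$\eta_tg_t^\top(a_{t+1}-y)=D_t-D_{t+1}-D(a_{t+1},a_t).$$
Since $\eta_tG\le\frac12$, Lemma 1 with $w=-\eta_tg_t$ gives $\eta_tg_t^\top(a_t-a_{t+1})\le D(a_{t+1},a_t)+\eta_t^2G^2$. Adding the two,
$$g_t^\top(a_t-y)\le\frac{D_t-D_{t+1}}{\eta_t}+\eta_tG^2.\tag{4}$$
(By (4) and Lemma 1, $D_{t+1}\le2D_t+1$, so the expectations below are finite.)

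*Telescoping.* Substitute $\nabla F(a_t)=\mathbb E_tg_t-b_t$ into (2), and apply (3) and (4). As $1/\eta_t-\frac12=1/\eta_{t-1}$,
$$\mathbb E\Gamma_t\le\frac{\mathbb ED_t}{\eta_{t-1}}-\frac{\mathbb ED_{t+1}}{\eta_t}+\eta_tG^2+\frac18 .$$
Here $1/\eta_0=2G$. Also $D_1\le2sLR/\tau$, by (2) and $\nabla\mathcal R(a_1)=0$. Summing over $t$,
$$\sum_{t=1}^n\mathbb E\Gamma_t\le\frac{4sLRG}\tau+2G^2\log(3n)+\frac n8.\tag{5}$$

*Removing the penalty.* Let $z=(a_t+a^*)/2$. Convexity gives $f(z)\le f(a_t)/2$. Convexity and (F3) give
$$\mathcal R(z)-\mathcal R(a_t)\le\nabla\mathcal R(z)^\top(z-a_t)=\nabla\mathcal R(z)^\top(a^*-z)\le\nu.$$
Thus $F(y)\le F(z)\le F(a_t)-f(a_t)/(2\tau)+\nu$, which says that
$$f(a_t)\le2\tau(\Gamma_t+\nu).$$
The displacement $a_t'-a_t$ has conditional mean zero and squared length at most $\delta^2\tau/\lambda$. Since $f$ is $s\beta$-smooth, $\mathbb E_tf(a_t')\le f(a_t)+\tau$.

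By (5), the sum in the lemma is therefore at most
$$16sLRG+8\tau G^2\log(3n)+6\nu\tau n=O\Big(\frac{d^2\log(3n)}\tau+\sqrt\nu+\nu\tau n\Big).$$
Substituting the value of $\tau$ finishes the proof. ∎

**Proof for Theorem 1(b).** Let $\bar\rho=\max\{\rho,1/2\}$. For $n=1,2,4,\dots$, run Algorithm 1 afresh on rounds $n,\dots,2n-1$ with $\varepsilon=C_\kappa n^{\bar\rho-1}$, which bounds $|c_t|$ on those rounds. The regret of round $t$ is at most $(L_\sigma/s)[f(a_t)+f(a_t')]$. Since $f\ge0$, we may complete the last block with uncorrupted rounds. Lemma 3 bounds each block by
$$O\big(d\sqrt{\nu n\log(3T)}+\nu\sqrt d\,C_\kappa n^{\bar\rho}\big).$$
Summing over $n\le T$ gives two geometric series with ratio at least $\sqrt2$, and (b) follows. ∎

**Remark** (Knowing only $\rho$). The learner need not know $C_\kappa$ or the constants of $\mu$ and $\sigma$. In block $n$, it can use $\log(3n)$ in place of each of $K$, $1/\lambda$ and $L_\sigma C_\kappa$. Once $\log(3n)$ exceeds the three true values, the proof applies with an extra polylogarithmic factor. The earlier blocks have total length independent of $d$ and $T$. So the bound $\tilde O(d\max\{\sqrt T,T^\rho\})$ needs only $\rho$ and the barrier as inputs.

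## 5. The Price of Dimension in LIHF

Assume $d\max\{\sqrt T,T^\rho\}\le T$, since regret cannot exceed $T$. Theorem 1(a) then gives the lower bound $\Omega(d\max\{\sqrt T,T^\rho\})$ of Cheng et al. in each of the following senses.

- It holds as a rate in $T$, for every fixed $d$, $\rho$ and $C_\kappa$.
- It holds uniformly in $d$ and $T$ when $\rho\le1/2$.
- It holds uniformly in $d$, $T$ and $\rho$ as a statement about *some* $\rho$-imperfect user, by taking $C_\kappa=d$. With $C_\kappa=\sqrt d$, parts (a) and (b) both equal $d\max\{\sqrt T,T^\rho\}$ up to logarithms, on the same instances.

Their proof asserts more, namely $\Omega(dC_\kappa T^\rho)$ with an absolute constant. **We do not prove this stronger assertion, because it is false.** Take the utilities $\mu_\theta$ on any ball of radius at most one, with $C_\kappa=1$, $\rho=3/4$ and $T=d^8$. This choice meets their condition $d\le T^{1-\rho}/C_\kappa$. The asserted lower bound is $\Omega(d^7)$, whereas Theorem 1(b) gives regret $O(d^{6.5})$.

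The gap is in the proof of their Lemma 1, where the corruption $-\theta_ia_{t,i}$ depends on the coordinate $i$ being tested. Summing over coordinates requires one user who hides all of them at once, and this can take $d$ times as much corruption.

Action sets with large $\nu$ do not rescue the assertion. The next proposition, which is not needed for Theorem 1, is proved in Appendix B.

**Proposition 1.** *Suppose also that $\sigma'\ge l_0>0$ on $[-B,B]$, as Cheng et al. do. If $d\ge2$ and $\rho>1-\frac1{4d}$, then on every action set some learner achieves*
$$\mathrm{Reg}_T\le16\,(L_\sigma^2/l_0)\,C_\kappa T^\rho+o(T^\rho).$$
*For fixed $d,\rho,R,L,L_\sigma,l_0$, the $o(\cdot)$ term is uniform over action sets, utilities and users.*

The leading constant here does not depend on $d$. This also shows why the factor $m$ in Theorem 1(a) has to decrease as $T$ grows.

## 6. Conclusion

Adding the barrier to the objective reduces the upper bound for LIHF to two uses of one inequality and a telescoping sum. With $\nu$, $C_\kappa$ and the regularity constants fixed, the minimax regret is
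$$\tilde\Theta\big(\min\{T,\ d\sqrt T+\sqrt d\,T^\rho\}\big).$$
We have not determined the optimal dependence on $\nu$, which matters for action sets such as the cube and the simplex.

## Appendix A. Proofs for the Barrier Facts

This material is classical (Nesterov, 2004, Chapter 4). A *$\nu$-self-concordant barrier* is a convex $C^3$ function $\mathcal R$ on $\operatorname{int}\mathcal A$ that tends to infinity at the boundary and satisfies, for all $a$ and $h$,
$$|\nabla^3\mathcal R(a)[h,h,h]|\le2\big(h^\top\nabla^2\mathcal R(a)h\big)^{3/2},\qquad\big(\nabla\mathcal R(a)^\top h\big)^2\le\nu\,h^\top\nabla^2\mathcal R(a)h.$$

**(F1) and (F2).** Adding a convex quadratic preserves the first inequality, so it holds for $\Psi$. For $h\ne0$, put $\varphi(x)=\Psi(a+xh)$ and $q=\sqrt{\varphi''(0)}$. The inequality says that $(\varphi'')^{-1/2}$ is $1$-Lipschitz. Hence, for $x\ge0$ with $a+xh$ interior,
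$$1/q-x\le\varphi''(x)^{-1/2}\le1/q+x.$$
If $q<1$, the left inequality keeps $\varphi''$, and hence $\varphi$, bounded for $x\le1$. The segment therefore cannot reach the boundary, which is (F1). With $h=y-a$, the right inequality gives (F2):
$$D(y,a)=\int_0^1(1-x)\varphi''(x)\,dx\ge\int_0^1\frac{(1-x)q^2}{(1+qx)^2}\,dx=q-\log(1+q).$$

**(F3).** Put $\psi(x)=\mathcal R(a+x(y-a))$ on $[0,1)$. We may assume $\psi'(0)>0$. Then $\psi'>0$ throughout, and the second inequality gives $(1/\psi')'\le-1/\nu$. Since $1/\psi'$ stays positive on $[0,1)$, we have $\psi'(0)\le\nu$. ∎

## Appendix B. Proof for Proposition 1

Here $O_d(\cdot)$ hides dependence on $d,R,L,L_\sigma,l_0$. Use the blocks of Section 4.2, with $\varepsilon=C_\kappa n^{\rho-1}$. In a block of length $n$, take an $n^{-1/(4d)}$-net of $\mathcal A$ with $N=O_d(n^{1/4})$ points. Duel each point $k=\lceil\sqrt n\rceil$ times against a fixed action $a_0$, stopping if the block ends. This costs at most $Nk=O_d(n^{3/4})$. In the remaining rounds, play the point $\hat a$ with the most wins against itself.

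The win frequency of a net point $a$ is the sum of $\sigma(\mu(a)-\mu(a_0))$, a bias of size at most $L_\sigma\varepsilon$, and an average $M_a$ of martingale differences with $\mathbb EM_a^2\le1/k$. Thus $\mathbb E\max_a|M_a|\le\sqrt{N/k}=O_d(n^{-1/8})$. Comparing $\hat a$ with the net point nearest to $a^*$, and using $d\ge2$, gives
$$\mathbb E[\mu(a^*)-\mu(\hat a)]\le2L_\sigma\varepsilon/l_0+O_d(n^{-1/(4d)}).$$
The regret of the block is therefore at most $4(L_\sigma^2/l_0)C_\kappa n^\rho+O_d(n^{1-1/(4d)})$. Summing over $n=1,2,4,\ldots\le T$, and using $\sum n^\rho\le4T^\rho$ and $\rho>1-\frac1{4d}$, proves the claim. ∎
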